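# Sharp Bounds for Global Multiclass Classification from Heterogeneous Local Experts

Claude

*Autonomous unpublished manuscript*

**Abstract.** Ahn, Özgür and Pilanci asked how many local experts, each familiar with $R$ out of $K$ classes, are needed to label a sample with error probability at most $\epsilon$. For experts who guess uniformly on unfamiliar classes and fixed $\epsilon$, their bounds are a factor of order $\log R$ apart. We determine the minimum number of experts up to an *additive* error $O(L^2)$, where $L=\log_R(K/\epsilon)$, uniformly in $K$, $R$ and $\epsilon$. The answer is an explicit water-filling formula, and a deterministic construction attains it. When $R\ge K^{\alpha}$ and $\epsilon\ge K^{-\beta}$, the formula is correct to within a constant number of experts. For fixed $\epsilon$, the minimum is $(1-\epsilon)\frac KR\,[\log_RK+\log_R\log_RK+O(1)]$. We also find the curve along which the minimum rises to its zero-error value as $\epsilon$ becomes very small. Together, these results give the exact leading constant whenever $R=o(K)$ and $\epsilon$ is bounded away from 1.

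## I. Introduction

A dataset with many classes is rarely labeled by one agent who knows them all. The labels usually come from specialists, human or automated, who are dependable on a few classes and uninformative on the rest. Since each specialist has a cost, the following question arises.

*How many $R$-class classifiers are needed to solve a $K$-class problem with error probability at most $\epsilon$, and how should the classes be divided among them?*

Ahn, Özgür and Pilanci [1] formalized this question. Let $m^*$ denote the minimum. For perfect accuracy, they showed that $m^*$ has order $K^2/R^2$ up to a factor $\log K$. For classifiers that guess uniformly on unfamiliar classes, they proved

$$
\left\lceil \frac KR\cdot\frac{(1-\epsilon)\log K-\log 2}{\log R}\right\rceil\le m^*\le\left\lceil\frac{K(K-1)}{(K-R)(R-1)}\log\frac K\epsilon\right\rceil. \tag{1}
$$

They conjectured that the logarithm in the perfect accuracy bound is unnecessary, and they asked for order-optimal deterministic constructions in both settings.

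The conjecture follows from the classical theory of covering designs, as we recall in Section IV. In the statistical setting, (1) is to our knowledge the best available result. It does not determine the order of $m^*$ when $R$ grows. Its lower bound also stays bounded as $\epsilon\to0$ at a value far below the zero-error cost, so it does not describe how the two settings are connected. This paper resolves both issues.

### A. Contributions

Write $L=\log_R(K/\epsilon)$.

- We define an explicit quantity $\Phi=\Phi(K,R,\epsilon)$ and prove our main result (Theorem 3):
$$m^*=\Phi/R+O(L^2),$$
with an absolute implied constant. The underlying bounds (Theorems 1 and 2) are non-asymptotic, and the upper bound comes from a deterministic construction.

- For fixed $\epsilon$, we deduce that, uniformly in $R$,
$$m^*=(1-\epsilon)\frac KR\Big[\log_RK+\log_R\log_RK+O(1)\Big].$$

- When $R$ is a power of $K$, we compute the leading constant (Corollary 1). For example, if $R=K^{\alpha+o(1)}$ with $0<\alpha<1$ and $1/\alpha$ not an integer, then $m^*\sim(1-\epsilon)\lceil1/\alpha\rceil K/R$. Thus neither side of (1) is asymptotically sharp.

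- We determine the transition to perfect accuracy (Theorem 4). If $3\le R=o(K)$ and $(R-1)L/K\to x\in(0,2]$, then $m^*$ is asymptotic to $x-x^2/4$ times its zero-error value. This also shows that the error term in the main result cannot be replaced by $o(L^2)$.

## II. Problem Formulation

We use the model of [1]. Fix integers $2\le R\le K$. A *configuration* consists of $m$ distinct $R$-element sets $\mathcal Y_1,\dots,\mathcal Y_m\subseteq[K]$. Classifier $i$ returns a label $Y_i\in\mathcal Y_i$, which equals the true class $Z$ whenever $Z\in\mathcal Y_i$. A decoder $g$ estimates $Z$ from $Y=(Y_1,\dots,Y_m)$.

**Definition 1 (Degrees and Neighbors).** The *authority classifiers* of class $k$ are $\mathcal C_k=\{i:k\in\mathcal Y_i\}$, and its *degree* is $d_k=|\mathcal C_k|$. Two different classes $j,k$ are *neighbors*, written $j\sim k$, if $\mathcal C_j\cap\mathcal C_k\ne\emptyset$.

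We have $\sum_kd_k=mR$, and class $k$ has at most $d_k(R-1)$ neighbors. The outputs that class $k$ can produce form the set

$$\mathcal S_k=\Big\{y\in\textstyle\prod_i\mathcal Y_i:\ y_i=k\text{ for all }i\in\mathcal C_k\Big\}.$$

### A. Perfect Accuracy Setting

Here we require $g(y)=k$ for every $k$ and every $y\in\mathcal S_k$.

### B. Statistical Setting

Here $Z$ is uniform on $[K]$. Given $Z$, the outputs are independent, and $Y_i$ is uniform on $\mathcal Y_i$ when $Z\notin\mathcal Y_i$. Let $P_e$ be the minimum of $\mathbb P(g(Y)\ne Z)$ over decoders. Let $m^*=m^*(K,R,\epsilon)$ be the smallest size of a configuration with $P_e\le\epsilon$.

If $\epsilon\ge1-1/K$, then $m^*=0$. We therefore assume $0<\epsilon<1-1/K$, except where $\epsilon=0$ is expressly allowed. Unsubscripted logarithms are natural, and $a_+=\max\{a,0\}$.

## III. Paper Organization

The paper is arranged around four questions.

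1. What is already known about the cost of perfect accuracy?
2. How can a configuration with prescribed degrees be built?
3. Which degrees are best for a given $\epsilon$, and what is the resulting $m^*$?
4. How small must $\epsilon$ be before the statistical setting costs as much as perfect accuracy?

Sections IV–VII take these up in order. Section VIII discusses what remains open, and Section IX reviews related work. The longer calculations are in the Appendix.

## IV. Perfect Accuracy Setting

The sets $\mathcal S_j$ and $\mathcal S_k$ are disjoint exactly when $j\sim k$. Hence perfect accuracy is possible exactly when all pairs of classes are neighbors [1, Corollary 1]. The minimum number of classifiers is then the covering number $C(K,R)$, the least number of $R$-subsets of $[K]$ that cover all pairs. Every element of $\mathcal S_k$ has positive probability given $Z=k$, so also $m^*(K,R,0)=C(K,R)$.

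**Proposition 1.** *For all $v\ge R\ge2$, we have $C(v,R)\le8(v/R)^2$. Along any sequence with $v/R\to\infty$,*
$$C(v,R)=(1+o(1))\frac{v^2}{R(R-1)}.$$

We claim no novelty for this proposition; see [2]–[5]. Appendix A derives the form we need from the fixed-$R$ theorem of Erdős and Hanani.

## V. Algorithms for Prescribed Degrees

In the statistical setting, the degrees will turn out to be almost all that matters. The next two lemmas realize given degrees by standard exchange arguments.

**Lemma 1.** *Let $D\ge1$ be an integer, and let $d_1,\dots,d_K\in\{0,\dots,D\}$ have sum $mR$, where $m\ge(D+1)^2$. A configuration with these degrees can be found deterministically in time polynomial in $K$ and $m$.*

*Proof.* List the classes in order, repeating class $k$ exactly $d_k$ times, and deal the list cyclically into $m$ sets. Since $D\le m$, each set receives $R$ different classes. It remains to make the sets distinct.

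Suppose a set $B$ occurs twice, and fix different elements $a,a'\in B$. Among the $mR$ pairs $(i,b)$ with $b\in\mathcal Y_i$, discard the following.

- Pairs with $b\in B$. There are at most $RD$.
- Pairs with $a\in\mathcal Y_i$. There are at most $RD$.
- Remaining pairs for which $B-a+b$ is already in the family. Such a set contains $a'$, so there are at most $D$ values of $b$ and at most $D^2$ pairs.
- Remaining pairs for which $F=\mathcal Y_i-b+a$ is already in the family. There are at most $D$ choices of $F\ni a$. For each, there are at most $D$ indices $i$ with $\mathcal Y_i\supseteq F-a$, and then $b$ is determined. This gives at most $D^2$ pairs.

Since $2RD+2D^2\le R(2D+D^2)<mR$, some pair survives. Replace one copy of $B$ by $B-a+b$, and replace $\mathcal Y_i$ by $\mathcal Y_i-b+a$. The degrees do not change. At most one set disappears from the family, and two different new sets appear. After at most $m$ such steps, all sets are distinct. ∎

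**Lemma 2.** *If $m\le\binom tR$, there are $m$ distinct $R$-subsets of $[t]$ for which any two degrees differ by at most one.*

*Proof.* Start with any $m$ distinct sets. If $d_a\ge d_b+2$, more sets contain $a$ without $b$ than contain $b$ without $a$. So for some set $B$ of the first kind, $B-a+b$ is absent from the family. Replacing $B$ by this set decreases $\sum_kd_k^2$. Repeat until no such $a,b$ remain. ∎

## VI. Statistical Setting

### A. Decoding Scheme

Given a configuration, number the classes so that $d_1\ge\dots\ge d_K$. Let $Q$ be the uniform distribution on $\prod_i\mathcal Y_i$. Then $Q(\mathcal S_k)=R^{-d_k}$ and

$$\mathbb P(Y=y\mid Z=k)=Q(y)\,R^{d_k}\,\mathbf 1\{y\in\mathcal S_k\}. \tag{2}$$

An optimal decoder therefore returns the smallest $k$ with $y\in\mathcal S_k$. This is the voting decoder of [1], with ties broken in favor of higher degree.

**Lemma 3.** *Every configuration satisfies*
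$$KP_e=\sum_{k=1}^KQ\Big(\bigcup_{j<k,\ j\not\sim k}\mathcal S_j\Big).$$

*Proof.* Given $Z=k$, the output has law $Q(\cdot\mid\mathcal S_k)$. The decoder errs exactly when $Y\in\mathcal S_j$ for some $j<k$, which is impossible for $j\sim k$. The events $\mathcal S_j$ with $j\not\sim k$ depend only on coordinates outside $\mathcal C_k$, so their union is independent of $\mathcal S_k$ under $Q$. ∎

The next inequality is an instance of negative association [6]. It drives both the lower and the upper bound.

**Lemma 4.** *For every $J\subseteq[K]$,*
$$Q\Big(\bigcup_{j\in J}\mathcal S_j\Big)\ge1-\exp\Big(-\sum_{j\in J}R^{-d_j}\Big).$$

*Proof.* Put $V_{ij}=\mathbf 1\{y_i=j\}$ for $j\in\mathcal Y_i$. The complement of the union is the event $N$ that every $j\in J$ has some $i\in\mathcal C_j$ with $V_{ij}=0$.

One index $i$ at a time, replace the row $(V_{ij})_{j\in\mathcal Y_i}$ by independent Bernoulli$(1/R)$ variables. Conditionally on the other rows, either $N$ is impossible, or $N$ says that $t$ specified entries of row $i$ vanish, for some $t\ge0$. In the second case, its probability changes from $1-t/R$ to $(1-1/R)^t$, which is no smaller. After all replacements, $N$ has probability $\prod_{j\in J}(1-R^{-d_j})\le\exp(-\sum_{j\in J}R^{-d_j})$. ∎

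### B. Degree Profiles and Water-Filling

**Definition 2 (Profile).** A *profile* of length $u\ge0$ is a nonincreasing function $\delta:(0,u]\to\{0,1,2,\dots\}$ with finitely many values. Its *cost* is $\int_0^u\delta$, and its *loss* is

$$\mathcal E(\delta)=\int_0^u\big(1-e^{-M(v)}\big)\,dv,\qquad\text{where }M(v)=\int_0^vR^{-\delta(t)}\,dt.$$

Let $\Phi=\Phi(K,R,\epsilon)$ be the least cost of a profile of length $K$ with loss at most $\epsilon K$.

Lemma 6 will show that this minimum is attained. A nonincreasing degree sequence defines the profile equal to $d_k$ on $(k-1,k]$. Increasing a profile pointwise cannot increase its loss.

Set $\varphi(\mu)=\mu-1+e^{-\mu}$, and define

$$w_0=1,\quad c_0=0,\qquad w_d=R^d-R^{d-1},\quad c_d=d+\frac1{R-1}\quad(d\ge1).$$

These constants satisfy

$$\sum_{d\le j}w_d=R^j,\qquad\sum_{d\le j}w_dc_d=jR^j. \tag{3}$$

For a profile $\delta$, let $n_d$ be the length of $\{\delta=d\}$, and put $\mu_d=\sum_{j\ge d}n_jR^{-j}$. Conversely, any nonincreasing sequence $(\mu_d)$ that is eventually zero defines a profile through $n_d=R^d(\mu_d-\mu_{d+1})$.

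**Lemma 5.** *A profile of length $u$ satisfies*
$$u=\sum_dw_d\mu_d,\qquad\int_0^u\delta=\sum_dw_dc_d\mu_d,\qquad\mathcal E(\delta)=\sum_dw_d\varphi(\mu_d).$$
*In particular, $u-\mathcal E(\delta)=\sum_dw_d(1-e^{-\mu_d})$.*

*Proof.* Sum $\sum n_d$ and $\sum dn_d$ by parts, using (3), to get the first two identities. On $\{\delta=d\}$, the function $M$ rises from $\mu_{d+1}$ to $\mu_d$ with slope $R^{-d}$. Hence
$$\int_0^ue^{-M}=\sum_dR^d(e^{-\mu_{d+1}}-e^{-\mu_d})=\sum_dw_d(1-e^{-\mu_d}).$$
Subtracting this from $u$ gives the third identity. ∎

In the variables $\mu_d$, the program defining $\Phi$ is convex, and we can solve it explicitly.

**Lemma 6.** *There exist $\theta>T>c_1$ such that the numbers*
$$z_d=\frac{(T-c_d)_+}{\theta},\qquad\mu_d^*=-\log(1-z_d)$$
*satisfy*
$$\sum_dw_dz_d=(1-\epsilon)K,\qquad\sum_dw_d\mu_d^*=K. \tag{4}$$
*For any such pair, the profile $\delta^*$ defined by $(\mu_d^*)$ is optimal, so that*
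$$\Phi=\sum_{d\ge1}w_dc_d\log\frac1{1-(T-c_d)_+/\theta}. \tag{5}$$
*Moreover, every profile $\delta$ of any length $u$ satisfies*
$$\int_0^u(\delta-T)+\theta\,\mathcal E(\delta)\ \ge\ \Phi-TK+\theta\epsilon K. \tag{6}$$

*Proof.* Put $\sigma=(1-\epsilon)K>1$ and $W(T)=\sum_dw_d(T-c_d)_+$. The first equation in (4) holds with $\theta=W(T)/\sigma$.

The ratio $W(T)/T$ equals 1 on $(0,c_1]$ and then increases strictly and continuously to infinity. Let $T_0>c_1$ be the point where it equals $\sigma$. For $T>T_0$ we have $\theta>T$, and $F(T)=\sum_dw_d\mu_d^*$ is continuous.

As $T\downarrow T_0$, we have $z_0\to1$, so $F(T)\to\infty$. As $T\to\infty$, we have $z_0\to0$. The bound $-\log(1-z)\le z/(1-z)$ then gives $F(T)\le\sigma/(1-z_0)\to\sigma<K$. Hence $F(T)=K$ for some $T>T_0$.

The sequence $(\mu_d^*)$ is nonincreasing and eventually zero. By (4) and Lemma 5, its profile $\delta^*$ has length $K$ and loss $\epsilon K$. For a general profile, the left side of (6) is
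$$\sum_dw_d\big[(c_d-T)\mu_d+\theta\varphi(\mu_d)\big].$$
Each bracket is convex in $\mu_d$, with derivative $c_d-T+\theta(1-e^{-\mu_d})$. It is therefore minimized over $\mu_d\ge0$ at $\mu_d^*$. This proves (6) with the cost of $\delta^*$ in place of $\Phi$. Applying that inequality to profiles of length $K$ and loss at most $\epsilon K$ shows that $\delta^*$ is optimal. ∎

From now on, fix $(T,\theta)$ as in Lemma 6. Let $\Delta$ be the largest $d$ with $c_d<T$. Then $1\le\Delta<T$, and $\delta^*$ takes values in $\{0,\dots,\Delta\}$.

### C. Lower Bound

A configuration can do better than the loss of its profile suggests, because neighbors are never confused with one another. We show that deleting at most $RT$ classes accounts for all of this gain.

**Theorem 1.** *Every configuration with $P_e\le\epsilon$ satisfies*
$$m\ge\frac\Phi R-T^2.$$

*Proof.* Let $k_1<\dots<k_u$ be the classes of degree less than $T$. Put $p_a=R^{-d_{k_a}}$, so that $p_1\le\dots\le p_u$. Each of these classes has at most $r=\lfloor T\rfloor(R-1)$ neighbors.

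For $a>r+1$, removing the neighbors of $k_a$ from $k_1,\dots,k_{a-1}$ leaves at least $a-r-1$ classes. Since the $p_b$ are nondecreasing,
$$\sum_{j<k_a,\ j\not\sim k_a}R^{-d_j}\ \ge\ p_1+\dots+p_{a-r-1}.$$

Let $u'=(u-r-1)_+$, and let $\delta'$ be the profile of $d_{k_1},\dots,d_{k_{u'}}$. Its function $M$ is increasing, and $M(b)=p_1+\dots+p_b$ at integers $b$. Lemmas 3 and 4 give
$$\epsilon K\ge KP_e\ge\sum_{b=1}^{u'}\big(1-e^{-M(b)}\big)\ge\mathcal E(\delta').$$
By (6), it follows that $\int_0^{u'}(\delta'-T)\ge\Phi-TK$.

Of the classes omitted from $\delta'$, all but at most $r+1$ have degree at least $T$. Therefore
$$mR-TK=\sum_k(d_k-T)\ge\int_0^{u'}(\delta'-T)-(r+1)T\ge\Phi-TK-(r+1)T.$$
Finally, $r+1\le RT$ because $T>1$. ∎

**Remark.** The proof applies unchanged when sets may be repeated with independent noise. It also covers classifiers of size less than $R$. Indeed, a classifier on $B$ can simulate one on $B'\subset B$ by replacing any output outside $B'$ with a uniform element of $B'$.

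### D. Upper Bound

**Lemma 7.** *Every configuration with profile $\delta$ satisfies $KP_e\le\mathcal E(\delta)$.*

*Proof.* By (2) and (3),
$$K(1-P_e)=\mathbb E_Q\Big[\max_kR^{d_k}\mathbf 1_{\mathcal S_k}\Big]=\sum_dw_d\,Q\Big(\bigcup_{k:\,d_k\ge d}\mathcal S_k\Big).$$
By Lemmas 4 and 5, this is at least $\sum_dw_d(1-e^{-\mu_d})=K-\mathcal E(\delta)$. ∎

The lemma holds for *every* configuration with the given degrees, so no random design is needed. It suffices to round $\delta^*$ upward and apply Lemma 1.

**Theorem 2.** *A deterministic construction achieves $P_e\le\epsilon$ with*
$$m\le\max\left\{\left\lceil\frac{\Phi+T}R\right\rceil,\ 8(T+4)^2\right\}.$$

*Proof.* If $K/R<\Delta+4$, use the covering in the first part of Proposition 1. It has zero error and at most $8(T+4)^2$ sets.

Suppose $K/R\ge\Delta+4$. Let $e_k$ be the maximum of $\delta^*$ on $(k-1,k]$. We have $e_1\le\Delta$ and $e_{k+1}\le\int_{k-1}^k\delta^*$, so $\sum_ke_k\le\Phi+\Delta$. Put
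$$D=\Delta+1,\qquad m=\max\Big\{\Big\lceil\textstyle\sum_ke_k/R\Big\rceil,\ (D+1)^2\Big\}.$$
This $m$ obeys the stated bound. It also satisfies $mR\le KD$, because
$$\textstyle\sum_ke_k+R\le K\Delta+K=KD\qquad\text{and}\qquad(D+1)^2\le D(D+3)\le DK/R.$$

We can therefore raise $e_1,e_2,\dots$ in turn, each to at most $D$, until the sum is $mR$. Lemma 1 realizes the resulting degrees. Their profile dominates $\delta^*$, so Lemma 7 gives $KP_e\le\mathcal E(\delta^*)=\epsilon K$. ∎

### E. The Number of Local Classifiers

It remains to estimate $T$ and $\Phi$. Put
$$\Lambda=\log_R\Big(\frac K\epsilon+K\log_RK\Big).$$
Since $L\ge\log_RK\ge1$, we have $L\le\Lambda\le L+\log_2(1+L)\le2L$. The following lemma is proved in Appendix B.

**Lemma 8.** *We have $T\le\Lambda+9$ and*
$$(1-\epsilon)K(T-37)\le\Phi\le(1-\epsilon)KT.$$
*If $\epsilon\le\epsilon_0<1$, then also $T\ge\Lambda-O_{\epsilon_0}(1)$.*

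**Theorem 3 (Main Result).** *For all $2\le R\le K$ and $0<\epsilon<1-1/K$,*
$$m^*=\frac{\Phi(K,R,\epsilon)}R+O(L^2), \tag{7}$$
*where $\Phi$ is given by (5) and the implied constant is absolute. If $\epsilon\le\epsilon_0<1$, then*
$$m^*=(1-\epsilon)\frac KR\big[\Lambda+O_{\epsilon_0}(1)\big]+O(L^2). \tag{8}$$
*In particular, for fixed $\epsilon$ and uniformly in $R$,*
$$m^*=(1-\epsilon)\frac KR\big[\log_RK+\log_R\log_RK+O_\epsilon(1)\big]. \tag{9}$$

*Proof.* Theorems 1 and 2, together with $T\le2L+9$, give (7). Lemma 8 then gives (8). For fixed $\epsilon$, we have $\Lambda=\log_RK+\log_R\log_RK+O_\epsilon(1)$. Also $\log_RK\le1+\log_2(K/R)$, so $L^2=O_\epsilon(K/R)$. This gives (9). ∎

For a numerical comparison, take $K=1000$, $R=10$ and $\epsilon=0.1$. The bounds (1) give $240\le m^*\le1033$. Solving (4) gives $T\approx4.4$ and $\Phi\approx3.6\times10^3$, so Theorems 1 and 2 place $m^*$ between roughly 340 and 361. The optimal profile is not regular: about 67% of the classes have degree 4, and about 28% have degree 3.

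When $R$ is a power of $K$, the bounded term in (9) affects the leading constant. Formula (7) is precise enough to identify it, as we show in Appendix C.

**Corollary 1.** *Fix $\epsilon\in(0,1)$ and an integer $j\ge1$. Suppose that $R\to\infty$, $K/R\to\infty$, $K/R^{j+1}\to0$ and $K/R^j\to\lambda\in(0,\infty]$.*

1. *If $\lambda=\infty$, then $m^*R/K\to(j+1)(1-\epsilon)$.*
2. *If $\lambda<\infty$, then*
$$\frac{m^*R}K\to(j+1)(1-\epsilon)-\frac{(j+1)(1-e^{-\nu})-j\nu}\lambda,$$
*where $\nu$ is the largest number in $[0,\log(1+1/j)]$ with $\varphi(\nu)\le\lambda\epsilon$ and $1-e^{-\nu}\le\lambda(1-\epsilon)$.*

## VII. From Small Error to Perfect Accuracy

Suppose $K/R\to\infty$ and $\epsilon\le\epsilon_0<1$. By (4) and (5), $\Phi\ge\sum_{d\ge1}w_dz_d\ge(1-\epsilon)K-1$. Combined with Lemma 8, this shows that $\Phi=\Theta(KL)$. Theorem 3 therefore gives
$$m^*\sim\Phi/R\qquad\text{whenever }L=o(K/R). \tag{10}$$

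Once $L$ has order $K/R$, a different design becomes useful. A group of classes can be protected from one another by covering all of its pairs, while each remaining class receives degree about $L$. The next theorem, proved in Appendix D, shows that this is asymptotically optimal. Here we allow $\epsilon=0$, with $L=\infty$.

**Theorem 4.** *Suppose that $K/R\to\infty$ and $(R-1)L/K\to x\in(0,\infty]$. If $R\ge3$ along the sequence, then*
$$\frac{m^*}{C(K,R)}\to\begin{cases}x-x^2/4,&x\le2,\\1,&x\ge2.\end{cases}$$
*If $R=2$, then*
$$\frac{m^*}{\binom K2}\to\begin{cases}x-x^2/4,&x\le2/3,\\x^2+(1-x)^2,&2/3\le x\le1,\\1,&x\ge1.\end{cases}$$

The binary case differs because a class belongs to at most $K-1$ distinct pairs.

Every sequence with $K/R\to\infty$ and $0\le\epsilon\le\epsilon_0$ has a subsequence covered by (10) or by Theorem 4. The first-order behavior of $m^*$ is thus determined throughout this range.

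Theorem 4 also shows that the error term in (7) has the correct order. For $R\ge3$ and $0<x<2$, we have $\epsilon\to0$ and $\Phi\sim KL$, and hence
$$\frac\Phi R-m^*\sim\frac{R-1}{4R}L^2.$$

## VIII. Discussion and Future Work

When $L=o(K/R)$, an orchestrator needs to control only how many experts know each class. Lemma 7 guarantees the error probability however their areas of expertise overlap. The pattern of overlaps affects the leading term only when $L$ is at least of order $K/R$.

Two finer questions remain. First, we have identified the coefficient of $L^2$ in (7) only in the range of Theorem 4. Second, when $K/R$ is bounded, $m^*$ is itself bounded and our results do not give its exact value. At $\epsilon=0$, that is the problem of computing covering numbers. It would also be useful to extend the profile method to nonuniform priors and to experts who sometimes err on familiar classes.

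## IX. Related Work

### A. Local Experts and Ensemble Methods

The model, the covering condition, the voting decoder and the bounds (1) are due to Ahn, Özgür and Pilanci [1]. Their lower bound uses Fano's inequality, and their upper bound uses independently sampled classifiers. The case $R=2$ is related to one-vs.-one classification [7] and to the output codes of [8]. Papageorgiou et al. [9] recently studied distributed multiclass classification with hyperplane classifiers and Gaussian class centers. Their classifiers split the whole label set rather than specializing in a subset, so their bounds concern a different problem.

### B. Covering Designs

Erdős and Hanani [2] found the asymptotics of $C(K,R)$ for fixed $R$, and Rödl [3] extended this to coverings of larger tuples. Gordon, Kuperberg, Patashnik and Spencer [4] analyzed constructions from finite geometry, on which Appendix A is modeled. Kuzjurin [5] studied growing block sizes. These works concern the endpoint $\epsilon=0$ of our problem.

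### C. Search and Source Coding

Counting incidences by degree is a classical method for search with tests of limited size, going back to Katona [10]. Related size constraints appear in group testing [11]. There, a test reports whether it contains a defective item, whereas an expert here gives no sign that it is guessing. The factor $1-\epsilon$, which already appears in the lower bound of (1), parallels variable-length compression with errors [12].

## Appendix

### A. Proof of Proposition 1

Sets of size less than $R$ may be used in a covering, since we can enlarge them and remove duplicates. Divide $[v]$ into $\lceil v/\lfloor R/2\rfloor\rceil\le4v/R$ groups of size at most $\lfloor R/2\rfloor$. The unions of two groups cover all pairs, and there are at most $8(v/R)^2$ of them.

Counting pairs gives $C(v,R)\ge v(v-1)/(R(R-1))$. For the matching upper bound, we may pass to a subsequence on which $R$ is constant or $R\to\infty$. The first case is the Erdős–Hanani theorem [2]: for fixed $R$, $C(v,R)\sim\binom v2/\binom R2$ as $v\to\infty$.

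In the second case, let $q$ be the least prime with $q\ge v/R$. The prime number theorem gives $q\sim v/R$. Choose integers $t_a\in\{\lfloor R/q\rfloor,\lceil R/q\rceil\}$, for $a\in\mathbb F_q$, with sum $R$. Place the classes at points of $\mathbb F_q^2$, with at most $t_a$ classes at each point $(a,b)$. This is possible because $qR\ge v$.

Each of the $q^2$ nonvertical lines carries at most $R$ classes, and these lines cover all pairs from different columns. At most $\min\{q,R\}$ columns are occupied, each by at most $R+q$ classes. By the first part, the pairs within columns can be covered by at most
$$8\min\{q,R\}(1+q/R)^2\le32\max\{q,q^2/R\}=o(q^2)$$
further sets. ∎

### B. Proof of Lemma 8

Put $\sigma=(1-\epsilon)K$, and let
$$W=\sum_{d\le\Delta}w_d(T-c_d)=\theta\sigma,\qquad V=\sum_{d\le\Delta}w_d(T-c_d)^2.$$
By (3), $W=R^\Delta(T-\Delta)$. The definition of $\Delta$ gives $0<T-c_\Delta\le1$. Thus $1/(R-1)<T-\Delta\le2$, and
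$$R^{\Delta-1}<W\le2R^\Delta. \tag{11}$$
The term $d=\Delta$ of $V$ is at most $W$. The other terms sum to at most
$$R^{\Delta-1}\sum_{j\ge1}2^{1-j}(j+2)^2=36R^{\Delta-1}.$$
Hence $V\le37W$.

*1) Bounds on $\Phi$.* Since $\mu_d^*\ge z_d$,
$$\Phi\ge\sum_dw_dc_dz_d=T\sigma-V/\theta\ge(T-37)\sigma.$$
For $d\le\Delta$, we have $c_d=T-\theta z_d\le T(1-z_d)$ and $(1-z_d)\mu_d^*\le z_d$. Summing gives $\Phi\le T\sigma$.

*2) Upper bound on $T$.* If $\theta\ge2T$, then every $z_d\le1/2$, so $\mu_d^*-z_d\le z_d^2$. In that case,
$$\epsilon K=\sum_dw_d(\mu_d^*-z_d)\le V/\theta^2\le37K/\theta.$$
So in all cases $\theta\le\max\{2T,37/\epsilon\}$. By (11),
$$R^{T-3}<K\max\{2T,\ 37/\epsilon\}.$$
If the second term attains the maximum, then $T<L+9\le\Lambda+9$.

Otherwise, $T<4+\log_RK+\log_RT$. Using $\log_RT\le(T+1)/2$, we get $T<9+2\log_RK\le11\log_RK$. Substituting this back gives $T<\log_R(K\log_RK)+8\le\Lambda+8$.

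*3) Lower bound on $T$.* We have $\mu_d^*-z_d\ge z_d^2/2$. By the Cauchy–Schwarz inequality and (3), $\epsilon K\ge\sigma^2/(2R^\Delta)$. Therefore
$$R^T\ge\frac{(1-\epsilon_0)^2}2\cdot\frac K\epsilon. \tag{12}$$
With $\kappa=\log_2(2/(1-\epsilon_0)^2)$, this implies $\log_RK\le T+\kappa\le(1+\kappa)T$. By (11) and $\theta>T$,
$$2R^T\ge\theta\sigma\ge\frac{1-\epsilon_0}{1+\kappa}K\log_RK. \tag{13}$$
Adding (12) and (13) shows that $R^T$ is at least a positive constant, depending only on $\epsilon_0$, times $R^\Lambda$. Since $R\ge2$, we conclude that $T\ge\Lambda-O_{\epsilon_0}(1)$. ∎

### C. Proof of Corollary 1

Here $L$ is bounded and $K/R\to\infty$. By (7), it suffices to find the limit of $\Phi/K$.

*1) Lower bound.* For an optimal profile, put $b=K^{-1}\sum_{d>j}w_d\mu_d$. Lemma 5 and (3) give
$$\Phi\ge jw_j\mu_j+(j+1)bK,\qquad w_j\varphi(\mu_j)\le\epsilon K,$$
$$(1-\epsilon)K\le R^{j-1}+w_j(1-e^{-\mu_j})+bK.$$
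If $\lambda=\infty$, then $R^j=o(K)$. Hence $b\ge1-\epsilon-o(1)$, as required.

If $\lambda<\infty$, then $w_j/K\to1/\lambda$ and $\mu_j$ is bounded. Along any subsequence on which $\mu_j\to\mu$, we have $\varphi(\mu)\le\lambda\epsilon$ and
$$\liminf\frac\Phi K\ge G(\mu):=\frac{j\mu}\lambda+(j+1)\Big(1-\epsilon-\frac{1-e^{-\mu}}\lambda\Big)_+.$$
The function $G$ decreases until either $\mu=\log(1+1/j)$ or the positive part vanishes, and it increases afterward. Its minimum subject to $\varphi(\mu)\le\lambda\epsilon$ is therefore $G(\nu)$, which is the claimed limit.

*2) Upper bound.* If $\lambda<\infty$, put $a=\nu/\lambda$ and $b=1-\epsilon-(1-e^{-\nu})/\lambda$. If $\lambda=\infty$, put $a=0$ and $b=1-\epsilon$. In both cases $a,b\ge0$ and $a+b\le1$.

Take the profile with $n_{j+1}=bK$, $n_j=aK$ and $n_0=(1-a-b)K$. Its cost is $K$ times the claimed limit. Since $\mu_{j+1}\to0$, we have $w_{j+1}(1-e^{-\mu_{j+1}})=(b+o(1))K$. If $\lambda<\infty$, we also have $\mu_j\to\nu$. By the last identity in Lemma 5, the loss is at most $(\epsilon+o(1))K$.

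Apply this construction with a fixed $\epsilon'<\epsilon$, so that the profile is eventually feasible. Then let $\epsilon'\uparrow\epsilon$, using the continuity of $\nu$ in $\epsilon$. ∎

### D. Proof of Theorem 4

Put $N=K^2/(R(R-1))$. By Proposition 1, $C(K,R)\sim N$.

*1) Lower bound.* Set
$$\ell=\min\Big\{\log_R\frac1{\epsilon K},\ \frac{2K}{R-1}\Big\},\qquad y=\min\{x,2\}.$$
The first entry in the minimum equals $L-2\log_RK$. Since $\log_RK\le1+\log_2(K/R)=o(K/R)$, we have $(R-1)\ell/K\to y$.

Consider a configuration with $P_e\le\epsilon$, and call a class *low* if its degree is less than $\ell$. Any two low classes are neighbors, since otherwise Lemma 3 would give $KP_e>R^{-\ell}\ge\epsilon K$. If there are $s$ low classes, each therefore has degree at least $(s-1)/(R-1)$. Hence
$$mR\ge\frac{s(s-1)}{R-1}+(K-s)\ell.$$
With $\tau=1-s/K$, this becomes
$$m/N\ge(1-\tau)^2+\tau y-o(1), \tag{14}$$
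uniformly in $\tau\in[0,1]$. The minimum of the quadratic is $y-y^2/4$, attained at $\tau=1-y/2$. This proves the lower bound for $R\ge3$.

For $R=2$, the configuration is a simple graph. Put $t=K-s$. There are $\binom s2$ edges among the low classes, and at least $t\ell-\binom t2$ edges meet the other classes. Thus
$$m/N\ge1-2\tau(1-y)-o(1). \tag{15}$$
If $y\ge1$, this is at least $1-o(1)$.

Suppose $y<1$. For $\tau\le y$, the right side of (15) is at least $(1-y)^2+y^2-o(1)$, which is the value of (14) at $\tau=y$. It therefore suffices to minimize (14) over $\tau\in[y,1]$. The minimum occurs at $\tau=\max\{y,1-y/2\}$ and has the stated value.

*2) Upper bound.* When the claimed limit is 1, use a covering of all pairs. Otherwise $x$ is finite and $L\to\infty$. Put
$$\tau=1-x/2\quad(R\ge3),\qquad\tau=\max\{x,1-x/2\}\quad(R=2),$$
so that $0<\tau<1$. Choose an integer $t=\tau K+o(K)$. When $R=2$, also require $t\ge\lceil L\rceil+1$, which is possible because $\tau\ge x$.

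Cover all pairs among $K-t$ of the classes. By Proposition 1, this takes $((1-\tau)^2+o(1))N$ sets.

On the other $t$ classes, apply Lemma 2 with
$$m'=\big\lceil t\lceil L\rceil/R\big\rceil=(\tau x+o(1))N.$$
For $R\ge3$, the lemma applies because $m'=O(K^2)$, while eventually $\binom tR\ge\binom t3=\Omega(K^3)$. For $R=2$, it applies because $\lceil L\rceil\le t-1$. Each of these $t$ classes receives degree at least $L$.

In the combined configuration, every pair of non-neighbors contains a class of degree at least $L$. Hence, after sorting by degree, every event $\mathcal S_j$ appearing in Lemma 3 has $Q(\mathcal S_j)\le R^{-L}$. The union bound gives $P_e\le KR^{-L}=\epsilon$. The total number of classifiers is $((1-\tau)^2+\tau x+o(1))N$, which matches the lower bound. ∎
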